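\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}\newcommand{\cN}{\mathcal N}\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}
\newcommand{\plin}{p_{\rm lin}}\newcommand{\pall}{p_{\rm all}}
\DeclareMathOperator{\tr}{tr}

\title{The Price of Regret under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
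\maketitle

\begin{abstract}
This paper determines how much average performance must be given up to obtain a small worst-case regret in partially observed linear-quadratic control. Let the regret against the non-causal $\mathcal H_2$ controller exceed its optimum by a factor of at most $\kappa>1$. The price of this constraint is the relative increase in LQG cost that it forces, in the worst case over plants. For linear controllers, over a finite or an infinite horizon, the price is $\log^4(2\kappa)/(\kappa(\kappa-1))$ up to absolute constants. It is attained by an explicit controller whose closed-loop $\mathcal H_\infty$ norm is within a factor $O(\log 2\kappa)$ of optimal. For arbitrary causal controllers on finite-horizon time-varying plants, the price has order $\kappa^{-2}$ for $\kappa\ge2$, and order $(\kappa-1)^{-1/2}$, up to a squared logarithm, for $\kappa\le2$. The polynomial decay is caused by the choice of reference. With a reference that sees the disturbances, or with the $\mathcal H_\infty$ criterion, the finite-horizon price over all causal controllers is $\exp(-e^{(\pi+o(1))\sqrt\kappa})$ as $\kappa\to\infty$.
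\end{abstract}

\section{Introduction}\label{sec:intro}
Regret-optimal control designs a causal controller by comparing its cost, disturbance by disturbance, with that of a reference that sees the future. The main argument for the approach is that it should serve two kinds of environment at once. Its guarantee holds for every disturbance, as in $\mathcal H_\infty$ control. At the same time, following a good reference is expected to keep the average cost near that of the $\mathcal H_2$ (LQG) controller. We determine how far this expectation is justified, and how the answer depends on the reference.

The framework began with the full-information problem, where minimizing regret is a Nehari problem \cite{SGLH}. With noisy measurements, two references are in use. One is the non-causal $\mathcal H_2$ controller, which sees all the measurements \cite{GH21,HSH}. The other is the clairvoyant controller, which sees the disturbances themselves \cite{GH22,LS}. Hajar, Sabag and Hassibi \cite{HSH} gave a Nehari reduction for every linear measurement-based reference and a state-space solution for the $\mathcal H_2$ reference. They also asked how the reference affects the design. Their evidence on average performance is numerical: in their four examples, the LQG cost of the regret-optimal controller is about $1.2$ to $3.9$ times the optimum.

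Combining an average and a worst-case criterion is the subject of mixed $\mathcal H_2/\mathcal H_\infty$ control \cite{BH}. For a given full-information plant, the optimal linear solution is characterized in \cite{MKHH}. Nonlinear mixed solutions appear in adaptive filtering \cite{HK}, and \cite{GASH} combines competitive ratio with policy regret up to additive terms. The closest plant-independent result is the joint-norm theorem of Kaftal, Larson and Weiss \cite{KLW} and Foias and Frazho \cite{FF}. It says that a Nehari problem can be solved within a factor $\kappa$ in squared operator norm at a relative cost of at most $1/(\kappa-1)$ in squared $\mathcal H_2$ norm. This covers full-information regret. It does not directly cover the problem of \cite{HSH}, because there the regret and the average cost put different weights on the same error, and the ratio of the weights is unbounded.

Our contributions are as follows. The \emph{price} is the relative increase in LQG cost forced by keeping the regret within a factor $\kappa$ of optimal, in the worst case over plants.
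\begin{enumerate}
\item For the non-causal $\mathcal H_2$ reference and linear controllers, we find the price for every $\kappa>1$ up to absolute constants, in both the finite and the infinite horizon (Theorem~\ref{th:lin}). In particular, exact regret optimality can be arbitrarily expensive on average. Yet every plant has one controller that is within factors $5$, $4$ and $2$ of the optimal LQG cost, squared $\mathcal H_\infty$ norm and regret.
\item For the same reference and all causal controllers over a finite horizon, the price has order $\kappa^{-2}$ for $\kappa\ge2$. Near $\kappa=1$, nonlinear feedback lowers it from order $(\kappa-1)^{-1}$ to order $(\kappa-1)^{-1/2}$, up to a squared logarithm (Theorem~\ref{th:all}).
\item The reference changes the law. For the clairvoyant reference, and for classical mixed $\mathcal H_2/\mathcal H_\infty$ output feedback, the finite-horizon price over all causal controllers is doubly exponentially small in $\sqrt\kappa$, with exact constant $\pi$ (Theorem~\ref{th:clair}). Also, expected and worst-case regret can always be made near-optimal together for the clairvoyant reference, but not for the $\mathcal H_2$ reference (Theorem~\ref{th:exp}).
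\end{enumerate}
Section~\ref{sec:setting} defines the problem. Sections~\ref{sec:lin} and~\ref{sec:all} treat linear and general controllers, and Section~\ref{sec:ex} presents the plants that give the lower bounds. The proofs are in the appendices.

\section{Problem Definition and Preliminaries}\label{sec:setting}
\subsection{Notation}
Signals and system matrices are real, $^\ast$ is the adjoint, and $\|\cdot\|$ is the $\ell_2$ norm of a signal or the norm of an operator. In a finite horizon, operators are block matrices indexed by time and $\tr$ is the trace. In the infinite horizon, they are identified with transfer matrices bounded on the unit circle, $z^{-1}$ is the delay, and $\tr$ is the trace averaged over frequency. We put $\|\cX\|_p=(\tr(\cX^\ast\cX)^{p/2})^{1/p}$.

The causal and strictly anti-causal parts of $\cX$ are $\cX_+$ and $\cX_-$. A \emph{completion} of a strictly anti-causal $\cD$ is an operator $\cF$ with $\cF_-=\cD$. The letters $c,C$ denote positive absolute constants that may change from line to line. They never depend on the plant, its dimensions or the horizon.

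\subsection{The control setting}
The plant and its cost are
\begin{equation}\label{eq:plant}
x_{i+1}=Fx_i+G_1w_i+G_2u_i,\qquad s_i=Lx_i,\qquad y_i=Hx_i+v_i,\qquad J=\|s\|^2+\|u\|^2 .
\end{equation}
In operator form, $s=\cP_{11}w+\cP_{12}u$ and $y=\cP_{21}w+\cP_{22}u+v$, with strictly causal $\cP_{ij}$. We write $d=(w,v)$ and consider two regimes.
\begin{itemize}
\item[(F)] \emph{Finite horizon.} Time runs over a finite interval and the initial state is zero. The matrices and the signal dimensions may vary with time, and a signal may be absent at some times. A controller $\cK$ chooses $u_i$ as a Borel function of $(y_j)_{j\le i}$.
\item[(I)] \emph{Doubly infinite horizon.} The plant is time-invariant of order $n$. The pair $(F,G_2)$ is stabilizable and $(F,H)$ is detectable. Modes on the unit circle are controllable from $G_1$ and observable from $L$. Controllers are causal, linear, time-invariant and internally stabilizing.
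\end{itemize}
The LQG cost $\bar J(\cK)$ is the expected cost under standard white Gaussian $d$, taken per unit time in (I). Its minimum is $J_2$, which we assume positive. For a linear controller with closed loop $T_\cK:d\mapsto(s,u)$, we have $\bar J=\|T_\cK\|_2^2$. The optimal $\mathcal H_\infty$ norm is $\gamma_\infty=\inf\|T_\cK\|$.

\subsection{The price of regret}
Given a reference cost $J_0(d)$, the regret of a controller is
\[
R(\cK)=\inf\{t\ge0:\ J(\cK,d)-J_0(d)\le t\|d\|^2\ \text{for all } d\}.
\]
Its minimum over linear controllers is denoted by $\rho$. Unless stated otherwise, $J_0$ is the cost of the reference used in \cite{GH21,HSH}, namely the \emph{non-causal $\mathcal H_2$ controller}
\[
u=\mathcal Q_2(\cP_{21}w+v),\qquad \mathcal Q_2=-(I+\cP_{12}^\ast\cP_{12})^{-1}\cP_{12}^\ast\cP_{11}\cP_{21}^\ast(I+\cP_{21}\cP_{21}^\ast)^{-1}.
\]
It minimizes $\|T_\cK\|_2$ when causality is dropped. We also use the \emph{clairvoyant reference} $J_0(d)=\min_uJ$ and the \emph{zero reference} $J_0=0$. For the zero reference, $R$ is the squared $\ell_2$ gain and $\rho=\gamma_\infty^2$.

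\begin{problem}[The Price of Regret]\label{pb}
For $\kappa>1$, determine
\[
p(\kappa)=\sup_{\text{plants}}\ \inf\Big\{\frac{\bar J(\cK)-J_2}{J_2}:\ R(\cK)\le\kappa\rho\Big\}.
\]
We write $\plin$ when $\cK$ must be linear, in either regime, and $\pall$ when $\cK$ is arbitrary, in regime (F).
\end{problem}

\section{Main result I: Linear controllers}\label{sec:lin}
\subsection{A normal form}
We start from the unitary rotation used in the proof of \cite[Theorem~1]{HSH}. It splits the disturbance into an observed part $e$ and a hidden part $\xi$.

\begin{lemma}[Normal form]\label{lem:nf}
There are a unitary change of variables $d\mapsto(\xi,e)$ and operators $\cA,\cB,\cC$, with $\cA$ strictly anti-causal, such that controllers correspond to causal maps $a(e)$ and
\begin{equation}\label{eq:nf}
J=\|\cC d\|^2+\|\cB\xi+r\|^2,\qquad r=\cA e+a(e).
\end{equation}
Linear controllers correspond to $r=\cE e$, with $\cE$ a completion of $\cA$. The non-causal $\mathcal H_2$ controller has $r=0$, and the clairvoyant controller has $r=-\cB\xi$. In (I), $\cA$ and $\cB$ are rational of degree $O(n)$.
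\end{lemma}

For $t>0$, let $\cW_t$ be the causal and causally invertible factor in
\[
\cW_t^\ast\cW_t=I+t^{-1}\cB\cB^\ast ,
\]
normalized as in Lemma~\ref{lem:factor} of Appendix~\ref{app:tools}.

\begin{lemma}[The two criteria]\label{lem:crit}
The following hold, with regret measured against the non-causal $\mathcal H_2$ controller.
\begin{enumerate}
\item[(a)] $J_2=\|\cA\|_2^2+\|\cB\|_2^2+\|\cC\|_2^2$. The excess cost $\bar J-J_2$ is $\E\|a(e)\|^2$ in (F), and $\|\cE_+\|_2^2$ for a linear controller in either regime.
\item[(b)] $R\le t$ if and only if $\|\cW_tr\|^2\le t\|e\|^2$ for all $e$. Moreover, if $\|r\|\le\lambda\|e\|$ and $\|\cB^\ast r\|\le\mu\|e\|$ for all $e$, then $R\le\lambda^2+\mu$.
\item[(c)] If $\rho=1$, then $\cD=(\cW_1\cA)_-$ has a completion of norm at most one, and $\|\cD\|_2^2\le2J_2$.
\end{enumerate}
\end{lemma}
The equivalence in (b) is the Nehari reduction of \cite{GH21,HSH}. It also shows that nonlinear controllers cannot lower $\rho$ in (F). Indeed, inputs that vanish up to a given time bound every anti-causal corner of $\cW_t\cA$ by $\sqrt t$, and Arveson's distance formula \cite{Arv} then gives a linear controller with $R\le t$. Part (c) controls the unbounded weight $\cW_1$ by charging it to the hidden part of the LQG cost.

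If $\rho=0$, the LQG controller is optimal for both criteria. Otherwise, when constructing controllers we divide $\cA,\cB,\cC$ and $r$ by $\sqrt\rho$, so that $\rho=1$.

\subsection{The trade-off and the controller}
\begin{theorem}[Linear controllers]\label{th:lin}
For the non-causal $\mathcal H_2$ reference, in each of the regimes (F) and (I), and for every $\kappa>1$,
\[
c\,\frac{\log^4(2\kappa)}{\kappa(\kappa-1)}\le\plin(\kappa)\le C\,\frac{\log^4(2\kappa)}{\kappa(\kappa-1)} .
\]
For every plant, the upper bound is met by a controller that also satisfies $\|T_\cK\|\le C\log(2\kappa)\,\gamma_\infty$. In (I), this controller has order at most $Cn\log(2\kappa)$.
\end{theorem}

For bounded $\kappa$, the controller is $\cE=\cW_1^{-1}\cF$, where $\cF$ is the central Nehari completion of $\cD$ at squared level $\kappa$. Call the controller for $\kappa=2$ by $\cE_0$. It satisfies
\begin{equation}\label{eq:542}
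\bar J\le5J_2,\qquad \|T_\cK\|^2\le4\gamma_\infty^2,\qquad R\le2\rho .
\end{equation}
For large $\kappa$, two further canonical factorizations suffice:
\begin{equation}\label{eq:ctrl}
\cY=(\cW_{\beta^2}\cE_0)_+,\qquad \Delta^\ast\Delta=I+(\cY^\ast\cY/\tau^2)^{2l},\qquad \cE=\cE_0-\cW_{\beta^2}^{-1}\cY\Delta^{-1}.
\end{equation}
Here $l$ and $\tau$ have order $\log\kappa$, and $\beta$ has order $\kappa/\log\kappa$.

The lower bound diverges as $\kappa\downarrow1$. Hence no exactly regret-optimal design, including that of \cite{HSH}, has an LQG cost within a plant-independent factor of $J_2$.

\section{Main result II: All causal controllers}\label{sec:all}
We now allow nonlinear controllers. Those constructed below follow a linear rule with a good average cost, monitor the worst-case constraint, and switch to a robust rule before it is violated. This idea is related to the mixed filters of \cite{HK}. The regret bounds hold for every disturbance, with no additive term.

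\subsection{The non-causal $\mathcal H_2$ reference}
For $\kappa$ near one we need a nonlinear joint-norm theorem. The linear theorem has the factor $1/\eta$ in place of the factor below.

\begin{lemma}[Nonlinear joint-norm theorem]\label{lem:sqrt}
In (F), let $\cD$ be strictly anti-causal with a completion of norm at most one. Let $m\ge\max\{1,\|\cD\|_2^2\}$ and $0<\eta\le1$. There is a causal map $a$ such that $r=\cD e+a(e)$ satisfies $\|r\|^2\le(1+\eta)\|e\|^2$ for all $e$ and, for standard Gaussian $e$,
\[
\E\|r\|^2\le Cm\,\eta^{-1/2}\log^2(2/\eta).
\]
\end{lemma}

\begin{theorem}[All causal controllers]\label{th:all}
For the non-causal $\mathcal H_2$ reference in regime (F),
\begin{alignat*}{2}
\frac{c}{\kappa^2}&\le\pall(\kappa)\le\frac{C}{\kappa^2},&\qquad&\kappa\ge2,\\
\frac{c}{\sqrt{\kappa-1}}&\le\pall(\kappa)\le\frac{C}{\sqrt{\kappa-1}}\log^2\frac{2}{\kappa-1},&&1<\kappa\le2 .
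\end{alignat*}
\end{theorem}
Thus, for small $\varepsilon$, staying within a factor $1+\varepsilon$ of the LQG cost can multiply the regret by order $\varepsilon^{-1/2}$, and by order $\varepsilon^{-1/2}\log^2(1/\varepsilon)$ for linear controllers. We do not know whether the logarithm in the second line is necessary.

\subsection{The effect of the reference}
Against the non-causal $\mathcal H_2$ controller, \eqref{eq:nf} gives $J-J_0=\|r\|^2+2\langle\xi,\cB^\ast r\rangle$. The optimal regret does not bound $\cB$, so the cross term can amplify a small error greatly. For the other two references $\|\cB\|^2\le\rho$, and the law is different.

\begin{theorem}[Clairvoyant regret and $\mathcal H_\infty$]\label{th:clair}
For the clairvoyant reference and for the zero reference, in regime (F) and for all $\kappa$ above an absolute constant,
\[
\exp\big(-Ce^{\pi\sqrt\kappa}\log\kappa\big)\le\pall(\kappa)\le\exp\big(-ce^{\pi\sqrt\kappa}\big).
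\]
\end{theorem}
In particular, for small $\varepsilon$ every finite-horizon plant has a controller with LQG cost at most $(1+\varepsilon)J_2$ and $\ell_2$ gain at most
\[
\Big(\frac1\pi\log\log\frac1\varepsilon+C\Big)\gamma_\infty ,
\]
and the constant $1/\pi$ cannot be improved. The joint-norm bound of \cite{KLW,FF} gives a factor of order $\varepsilon^{-1/2}$. The proof also shows that linear controllers cannot achieve the doubly exponential rate.

The references differ even more when average performance is itself measured by regret. The \emph{expected regret} is $\E[J-J_0]$, taken per unit time in (I).

\begin{theorem}[Expected and worst-case regret]\label{th:exp}
The following hold in each of the regimes (F) and (I).
\begin{enumerate}
\item[(a)] For the clairvoyant reference, every plant has a linear controller within a factor $2$ of the optimal expected regret and with $R\le3\rho$.
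\item[(b)] For the non-causal $\mathcal H_2$ reference and every $\kappa>1$, there is a plant on which no controller is within a factor $\kappa$ of both the optimal expected regret and $\rho$. Its dimensions, and its horizon in (F), do not depend on $\kappa$.
\end{enumerate}
\end{theorem}

\section{Extremal Plants}\label{sec:ex}
The next lemma turns data for the normal form into a plant of the form \eqref{eq:plant}.

\begin{lemma}[Realization]\label{lem:real}
Let $\Phi$ and $\cN$ be operators, rational in (I), with $\cN^\ast\Phi=0$. For every $\varepsilon>0$ there is a plant with a normal form in which $\cA=\Phi_-$,
\[
J_2\le4\|\cA\|_2^2+2\|\cN\|_2^2,\qquad \rho\le\|\Phi\|^2+\varepsilon,
\]
and $R\le t$ implies $\|r\|^2\le t\|e\|^2$ and $\|\cN^\ast r\|\le t\|e\|$ for all $e$. If $\cN=0$, this also holds for the clairvoyant and zero references.
\end{lemma}

\begin{example}[A hidden direction]\label{ex:hidden}
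Let $\theta\ge1$ and $\beta>0$. In (F), let $e$ be one scalar observed at time $1$, and let $r$ have one entry at each of the times $0$ and $1$. Take $\Phi=(1/\theta,-1)^\top$ and $\cN^\ast=\beta(\theta,1)$. In (I), take $\Phi=(z/\theta,-1)^\top$ and $\cN^\ast=\beta(\theta z^{-1},1)$. In both cases
\[
\cN^\ast\Phi=0,\qquad\|\Phi\|^2\le2,\qquad\|\cA\|_2^2=\theta^{-2},\qquad\|\cN\|_2^2=\beta^2(\theta^2+1).
\]
\end{example}

\begin{example}[A lossless chain]\label{ex:chain}
Let $0<h\le3/4$, $\alpha=\sqrt{1-h}$ and $\cN=0$. Define $\Phi$ by the backward recursion
\begin{equation}\label{eq:chain}
\begin{pmatrix}\zeta_i\\(\Phi e)_i\end{pmatrix}=\begin{pmatrix}\alpha&\sqrt h\\\sqrt h&-\alpha\end{pmatrix}\begin{pmatrix}\zeta_{i+1}\\e_i\end{pmatrix}.
\end{equation}
In (I), this is $\Phi=(z-\alpha)/(1-\alpha z)$, and $\|\cA\|_2^2=h$. In (F), use \eqref{eq:chain} for $1\le i\le N$, with $\zeta_{N+1}=e_{N+1}$ and $(\Phi e)_0=\zeta_1$. Then $\|\cA\|_2^2=1+Nh$. In both cases $\Phi$ is unitary.
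\end{example}

\begin{example}[A logarithmic peak]\label{ex:peak}
Let
\[
\Psi(z)=\frac1\pi\sum_{0<|k|<N}\Big(1-\frac{|k|}N\Big)\frac{z^k}{k},\qquad \Lambda=\frac{\log N-2}{\pi}\le\frac1\pi\sum_{k=1}^{N-1}\frac{(1-k/N)^2}{k}.
\]
The function $\Psi$ is a Fej\'er mean of a sawtooth of modulus at most one, so $\|\Psi\|\le1$. Since $\cos x\ge1-|x|$, we have $|\Psi_-|\ge\Lambda$ on the arc $|\arg z|\le1/N$. In (F), $\Psi$ denotes the $N\times N$ Toeplitz section, which is also a contraction. For the row vector $g=N^{-1/2}(1,\dots,1)$ it satisfies $g\Psi_-g^\ast\ge\Lambda$.
\end{example}

\begin{thebibliography}{99}
\bibitem{SGLH} O. Sabag, G. Goel, S. Lale, and B. Hassibi, ``Regret-optimal LQR control,'' arXiv:2105.01244.
\bibitem{GH21} G. Goel and B. Hassibi, ``Regret-optimal measurement-feedback control,'' in \emph{Learning for Dynamics and Control}, 2021, arXiv:2011.12785.
\bibitem{HSH} J. Hajar, O. Sabag, and B. Hassibi, ``Regret-optimal control under partial observability,'' arXiv:2311.06433, 2023.
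\bibitem{GH22} G. Goel and B. Hassibi, ``Measurement-feedback control with optimal data-dependent regret,'' arXiv:2209.06425, 2022.
\bibitem{LS} J. Liu and P. Seiler, ``Robust regret optimal control,'' arXiv:2307.14297, 2023.
\bibitem{BH} D. S. Bernstein and W. M. Haddad, ``LQG control with an $H_\infty$ performance bound: a Riccati equation approach,'' \emph{IEEE Trans. Automat. Control}, vol.~34, 1989.
\bibitem{MKHH} V. Malik, T. Kargin, J. Hajar, and B. Hassibi, ``Optimal infinite-horizon mixed $H_2/H_\infty$ control,'' arXiv:2409.20020, 2024.
\bibitem{HK} B. Hassibi and T. Kailath, ``On adaptive filtering with combined least-mean-squares and $H^\infty$ criteria,'' in \emph{Asilomar Conf. Signals, Systems and Computers}, 1997.
\bibitem{GASH} G. Goel, N. Agarwal, K. Singh, and E. Hazan, ``Best of both worlds in online control: competitive ratio and policy regret,'' arXiv:2211.11219, 2022.
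\bibitem{KLW} V. Kaftal, D. Larson, and G. Weiss, ``Quasitriangular subalgebras of semifinite von Neumann algebras are closed,'' \emph{J. Funct. Anal.}, vol.~107, 1992.
\bibitem{FF} C. Foias and A. E. Frazho, ``Commutant lifting and simultaneous $H^\infty$ and $L^2$ suboptimization,'' \emph{SIAM J. Math. Anal.}, vol.~23, 1992.
\bibitem{Arv} W. Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Funct. Anal.}, vol.~20, 1975.
\bibitem{FFGK} C. Foias, A. E. Frazho, I. Gohberg, and M. A. Kaashoek, \emph{Metric Constrained Interpolation, Commutant Lifting and Systems}. Birkh\"auser, 1998.
\bibitem{Kis} S. V. Kislyakov, ``Interpolation of $H^p$-spaces: some recent developments,'' \emph{Israel Math. Conf. Proc.}, vol.~13, 1999.
\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}. AMS, 1970.
\bibitem{Ran} N. Randrianantoanina, ``Hilbert transform associated with finite maximal subdiagonal algebras,'' \emph{J. Austral. Math. Soc. Ser. A}, vol.~65, 1998.
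\bibitem{Mat} R. Mathias, ``The Hadamard operator norm of a circulant and applications,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~14, 1993.
\bibitem{ZDG} K. Zhou, J. C. Doyle, and K. Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\end{thebibliography}

\appendices
\section{Canonical Factorizations and Truncations}\label{app:tools}
The first three lemmas hold in both regimes. In (I), their data are rational.

\begin{lemma}\label{lem:factor}
For every operator $\cZ$ there is a causal and causally invertible $\Delta$ with $\Delta^\ast\Delta=I+\cZ^\ast\cZ$ and
\[
\|\Delta^{-1}\|\le1,\qquad\|\Delta^{-1}-I\|_2\le\|\Delta-I\|_2\le\|\cZ\|_2 .
\]
\end{lemma}
\begin{proof}
Take a Cholesky or spectral factor. Multiply it on the left by a block-diagonal orthogonal operator so that its block diagonal $\Delta_0$ is positive definite. Since $\Delta^\ast\Delta\succeq I$, the operator $\Delta^{-1}$ is a contraction, and so is its block diagonal $\Delta_0^{-1}$. Hence $\Delta_0\succeq I$ and
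\[
\|\Delta-I\|_2^2=\|\cZ\|_2^2+2\tr(I-\Delta_0)\le\|\cZ\|_2^2 .
\]
Finally, $\Delta^{-1}-I=\Delta^{-1}(I-\Delta)$.
\end{proof}

\begin{lemma}[Joint-norm theorem \cite{KLW,FF,FFGK}]\label{lem:klw}
Suppose $\cD$ has a completion of norm at most one, and let $\lambda>1$. The central completion $\cF$ at squared level $\lambda$ satisfies
\[
\|\cF\|^2\le\lambda,\qquad\|\cF\|_2^2\le\frac{\lambda}{\lambda-1}\|\cD\|_2^2 .
\]
In (I), $\cF$ is rational of degree $O(\deg\cD)$.
\end{lemma}

The next lemma is a matrix version of the outer-function cut-off from the interpolation theory of Hardy spaces \cite{Kis}. It uses the dimension-free Riesz--Macaev inequality \cite{GK,Ran}: for an absolute constant $C_0$,
\begin{equation}\label{eq:riesz}
\|\cX_+\|_p\le C_0\,p\,\|\cX\|_p,\qquad 2\le p<\infty .
\end{equation}

\begin{lemma}\label{lem:clip}
If $\|\cF\|\le2$ and $q\ge2$, there is a causal $\cX$ with $\|\cX\|\le C\log q$ and $\|\cF_+-\cX\|_2\le\|\cF\|_2/q$.
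\end{lemma}
\begin{proof}
Let $\cY=\cF_+$. For an integer $l\ge1$, put $\tau=16C_0l$ and $\cZ=(\cY^\ast\cY/\tau^2)^l$. Take $\Delta$ from Lemma~\ref{lem:factor} and set $\cX=\cY\Delta^{-1}$. Since $x\le1+x^{2l}$ for $x\ge0$, we have $\cY^\ast\cY\preceq\tau^2\Delta^\ast\Delta$, so $\|\cX\|\le\tau$. Also $\cY-\cX=\cX(\Delta-I)$. By \eqref{eq:riesz} and $\|\cF\|_{4l}^{2l}\le2^{2l}\|\cF\|_2$,
\[
\|\cY-\cX\|_2\le\tau\|\cZ\|_2=\tau\big(\|\cY\|_{4l}/\tau\big)^{2l}\le\tau4^{-l}\|\cF\|_2 .
\]
Some $l\le C\log q$ makes $\tau4^{-l}\le1/q$.
\end{proof}

In (F), list the scalar coordinates of $e$ in time order as $\epsilon_1,\dots,\epsilon_N$, and let $\Pi_k$ project onto the first $k$ of them. To each entry of $r$ attach the number $\nu\in\{0,\dots,N\}$ of coordinates observed by its time. A map is causal when each of its entries depends only on $\epsilon_1,\dots,\epsilon_\nu$. The following estimate is classical for square matrices \cite{Mat}.

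\begin{lemma}\label{lem:trunc}
In (F), $\|\cX_+\Pi_k\|\le(\frac1\pi\log k+2)\|\cX\|$ for $k\ge1$.
\end{lemma}
\begin{proof}
Taking the causal part multiplies an entry in column $j\le k$ by $(1+\operatorname{sgn}x)/2$, where $x=\min(\nu,k)-j+\frac12$. Put $t_l=(2l-1)\pi/k$. Averaging the Dirichlet kernel over these points gives
\[
\operatorname{sgn}x=\frac1k\sum_{l=1}^k\frac{\sin(xt_l)}{\sin(t_l/2)}\qquad\text{for half-integers }|x|<k .
\]
Entrywise multiplication by $e^{\pm\mathrm ixt}$ is multiplication by diagonal unitaries on both sides. So entrywise multiplication by $\sin(xt)$ does not increase the norm. Using $1/\sin t\le1/t+1/(\pi-t)$ on $(0,\pi)$, the norm grows by a factor of at most
\[
\frac12+\frac2\pi\sum_{l=1}^k\frac1{2l-1}\le\frac1\pi\log k+2 .\qedhere
\]
\end{proof}

We also use standard facts about a standard Gaussian vector $e$ and a matrix $Y$:
\begin{gather}
\Prob(\|Ye\|>\|Y\|_2+t)\le e^{-t^2/(2\|Y\|^2)},\qquad \E\max_k\|Y\Pi_ke\|^p\le C_p\|Y\|_2^p\quad(p\ge2),\label{eq:g1}\\
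\Prob(\|\Pi_ke\|^2\le k/4)\le e^{-ck},\qquad \E\|\Pi_ke\|^{-32}\le(2/k)^{16}\quad(k\ge64).\label{eq:g2}
\end{gather}
The first line follows from Gaussian concentration and Doob's inequality. The second consists of chi-square estimates, the first of which holds for all $k\ge1$.

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:nf}]
In (F), take causal and causally invertible factors
\begin{align*}
\mathcal S^{1/2}\mathcal S^{\ast/2}&=I+\cP_{12}\cP_{12}^\ast,&\mathcal T^{\ast/2}\mathcal T^{1/2}&=I+\cP_{12}^\ast\cP_{12},\\
\mathcal U^{1/2}\mathcal U^{\ast/2}&=I+\cP_{21}\cP_{21}^\ast,&\mathcal V^{\ast/2}\mathcal V^{1/2}&=I+\cP_{21}^\ast\cP_{21}.
\end{align*}
Put $e=\mathcal U^{-1/2}(\cP_{21}w+v)$ and $\xi=\mathcal V^{-\ast/2}(w-\cP_{21}^\ast v)$. This map is unitary, and $w=\mathcal V^{-1/2}\xi+\cP_{21}^\ast\mathcal U^{-\ast/2}e$. Completing the square gives
\[
J=\|\mathcal S^{-1/2}\cP_{11}w\|^2+\|\mathcal T^{1/2}u+\mathcal T^{-\ast/2}\cP_{12}^\ast\cP_{11}w\|^2 .
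\]
This is \eqref{eq:nf} with
\[
\cB=\mathcal T^{-\ast/2}\cP_{12}^\ast\cP_{11}\mathcal V^{-1/2},\qquad r=\mathcal T^{1/2}(u-\mathcal Q_2\mathcal U^{1/2}e),\qquad \cA=-(\mathcal T^{1/2}\mathcal Q_2\mathcal U^{1/2})_- .
\]
We have $y=\mathcal U^{1/2}e+\cP_{22}u$, with $\cP_{22}$ strictly causal. By induction on time, causal rules for $u$ in terms of $y$ are equivalent to causal rules in terms of $e$. This equivalence preserves linearity.

In (I), the stabilizing controllers give exactly the closed loops $T_{11}+T_{12}XT_{21}$ with $X$ causal and bounded. Under our assumptions, $T_{12}$ may be taken inner and $T_{21}$ co-inner, and all three $T_{ij}$ have degree $O(n)$ \cite{ZDG}. Complete $T_{12}$ and $T_{21}$ to rational unitary matrices of degree $O(n)$, and rotate the output and input by them. With $e=T_{21}d$, this gives \eqref{eq:nf} with $\cA=(T_{12}^\ast T_{11}T_{21}^\ast)_-$.

Minimizing \eqref{eq:nf} in mean over non-causal $\cE$, or pointwise over $r$, identifies the two references.
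\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
(a) The vector $\xi$ is centered and independent of $e$. Each entry of $\cA e$ is centered and depends only on future inputs, so it is independent of the same entry of $a(e)$. All cross terms therefore have mean zero.

(b) We have $J-J_0=\|r\|^2+2\langle\xi,\cB^\ast r\rangle$, and the maximum of $2\langle\xi,\cB^\ast r\rangle-t\|\xi\|^2$ is $t^{-1}\|\cB^\ast r\|^2$. This gives the equivalence. The second claim follows from $2\|\xi\|\|e\|\le\|d\|^2$.

(c) An optimal completion $\cE$ exists by weak-$\ast$ compactness. By (b), $\|\cE\|\le\|\cW_1\cE\|\le1$, and $\cW_1\cE$ is a completion of $\cD$. Thus $\cD=\cA+((\cW_1-I)\cE)_-$. Lemma~\ref{lem:factor} gives $\|\cD\|_2\le\|\cA\|_2+\|\cB\|_2\le\sqrt{2J_2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lin}]
\emph{Upper bound for bounded $\kappa$.} Normalize $\rho=1$. Apply Lemma~\ref{lem:klw} to $\cD$ with $\lambda=\kappa$, and let $\cE=\cW_1^{-1}\cF$. This is a completion of $\cA$ with
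\begin{equation}\label{eq:base}
\|\cW_\kappa\cE\|^2\le\|\cW_1\cE\|^2\le\kappa,\qquad\|\cE\|_2^2\le\|\cW_1\cE\|_2^2\le\frac{2\kappa}{\kappa-1}J_2 .
\end{equation}
So $R\le\kappa$, and the upper bound holds on every bounded range of $\kappa$.

By \eqref{eq:nf}, $\|\cB\|$ and $\|\cC\|$ are at most $\gamma_\infty$. Since $J_0\ge0$, also $\rho\le\gamma_\infty^2$. Every linear controller therefore satisfies
\begin{equation}\label{eq:gain}
\|T_\cK\|^2\le2\gamma_\infty^2+R,\qquad\|T_\cK\|\le2\gamma_\infty+\|\cE\| .
\end{equation}
With \eqref{eq:base}, this proves \eqref{eq:542} and the $\mathcal H_\infty$ bound for bounded $\kappa$.

\emph{Upper bound for large $\kappa$.} For $\beta\ge1$, write $\cW=\cW_{\beta^2}$. By \eqref{eq:base} at level $2$, we have $\|\cW\cE_0\|\le\sqrt2$ and $\|\cW\cE_0\|_2\le2\sqrt{J_2}$. Apply Lemma~\ref{lem:clip} to $\cW\cE_0$ with $q=\kappa$, and put $\mathcal G=\cW\cE_0-\cX$. Then
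\[
\|\mathcal G\|\le\lambda:=C\log\kappa,\qquad\|\mathcal G_+\|_2\le2\sqrt{J_2}/\kappa ,
\]
where $\lambda$ does not depend on $\beta$. The operator $\cE=\cW^{-1}\mathcal G$ is the completion \eqref{eq:ctrl}. It satisfies $\|\cE\|\le\lambda$ and $\|\cB^\ast\cE\|\le\beta\lambda$.

Choose $\beta=\kappa/(2\lambda)$. For large $\kappa$, we have $\beta\ge1$ and $R\le\lambda^2+\kappa/2\le\kappa$. Lemma~\ref{lem:factor} gives $\|\cW^{-1}-I\|_2\le\|\cB\|_2/\beta$, so
\[
\|\cE_+\|_2\le\|\mathcal G_+\|_2+\|\cW^{-1}-I\|_2\|\mathcal G\|\le\frac{2+2\lambda^2}{\kappa}\sqrt{J_2}.
\]
Squaring gives the upper bound, and \eqref{eq:gain} gives the $\mathcal H_\infty$ bound. In (I), $\Delta$ has degree $O(nl)$ and all other operators in \eqref{eq:ctrl} have degree $O(n)$. Recovering the controller from its Youla parameter adds $O(n)$ states.

\emph{Lower bound near $\kappa=1$.} Let $\eta=2(\kappa-1)$ be small. Realize Example~\ref{ex:chain} by Lemma~\ref{lem:real} so that $\kappa\rho\le1+\eta$. Any controller with $R\le\kappa\rho$, linear or not, then has $\|r\|^2\le(1+\eta)\|e\|^2$.

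The matrix in \eqref{eq:chain} is its own inverse, so $\zeta_{i+1}=\alpha\zeta_i+\sqrt h(\Phi e)_i$. The backward and forward recursions give
\[
\zeta_{i+1}=\langle\phi_i,e\rangle=\langle\psi_i,\Phi e\rangle,\qquad\psi_i=\alpha\psi_{i-1}+\sqrt h\,\delta_i .
\]
Here $\delta_i$ is a coordinate vector, $\phi_i$ is a unit vector supported after time $i$, and $\psi_i$ is a unit vector supported up to time $i$.

Write $r=\Phi e+o(e)$ with $o$ causal. The number $b_i=\langle\psi_i,o(e)\rangle$ depends only on $e_{\le i}$. Replacing the future of $e$ by $t\phi_i$ gives
\[
(t+b_i)^2\le(1+\eta)(\|e_{\le i}\|^2+t^2)\qquad\text{for all real }t .
\]
The choice $t=b_i/\eta$ yields $b_i^2\le\eta\|e_{\le i}\|^2$. Since $\sqrt h\,o_i=b_i-\alpha b_{i-1}$, we obtain, for every step of the chain,
\begin{equation}\label{eq:forced}
a_i=-\alpha e_i+o_i,\qquad|o_i|\le2\sqrt{\eta/h}\,\|e_{\le i}\| .
\end{equation}

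For a linear controller, \eqref{eq:forced} bounds the norm of the linear functional $o_i$, so $\E o_i^2\le4\eta/h$. Take $h=64\eta$. Since $\alpha\ge1/2$, we get $\E a_i^2\ge1/16$. In (I), $J_2\le4h$. In (F), take $N=\lceil1/\eta\rceil$, so that the excess cost is at least $N/16$ and $J_2\le4(1+Nh)\le C$. In both cases $\plin(\kappa)\ge c/\eta$.

\emph{Lower bound for large $\kappa$.} Use Example~\ref{ex:peak} with $N=\lceil\kappa\rceil$, and let $\beta=12\kappa/\Lambda$.

In (F), let $\Phi$ stack two copies of $\Psi$, with all rows of the second copy placed at the final time. Take $\cN^\ast=\beta g(I,-I)$. In (I), take $\Phi=(\Psi,z^{-N}\Psi)^\top$ and $\cN^\ast=\beta g(z)(1,-z^N)$, where $g(z)=N^{-1}\sum_{k=0}^{N-1}z^k$. In both cases $\cN^\ast\Phi=0$, and $\cA$ stacks $\Psi_-$ and $0$. Lemma~\ref{lem:real} gives a plant with $\rho\le3$. So $R\le\kappa\rho$ forces
\[
\|\cN^\ast(\cA+\cE_+)\|\le3\kappa=\beta\Lambda/4 .
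\]

In (F), $\|\cN^\ast\cA\|\ge\beta\Lambda$ and $\|\cN\|=\sqrt2\beta$. Hence $\|\cE_+\|_2^2\ge\Lambda^2/4$, while $J_2\le4(N+\beta^2)$. In (I), $|g|\ge1/2$ and $|\Psi_-|\ge\Lambda$ on the arc $|\arg z|\le1/N$. Hence $\sqrt2\|\cE_+(z)\|\ge\Lambda/2$ on this arc, and $\|\cE_+\|_2^2\ge\Lambda^2/(8\pi N)$, while $J_2\le4(N+\beta^2)/N$. In both cases
\[
\plin(\kappa)\ge\frac{c\Lambda^2}{N+\beta^2}\ge\frac{c\log^4\kappa}{\kappa^2}.
\]
The remaining compact range of $\kappa$ follows because $\plin$ is non-increasing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sqrt}]
By Lemma~\ref{lem:klw}, we may assume that $\eta$ is below a small absolute constant.

\emph{Step 1: the central solution as a feedback rule.} Let $\Gamma_k$ be the submatrix of $\cD$ with rows $\nu\le k$ and columns after $k$. It is a submatrix of every completion, so $\|\Gamma_k\|\le1$. Also $\|\Gamma_k\|_2^2\le m$. Let $f_k$ be the first column of $\Gamma_{k-1}$, so that $\sum_k\|f_k\|^2\le m$.

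Let $\zeta_k$ consist of the entries of $r$ with $\nu\le k$, minus $\Gamma_k(\epsilon_{k+1},\dots,\epsilon_N)^\top$. We choose $\zeta_0=0$. Then $\zeta_N=r$ and
\[
\zeta_k=\begin{pmatrix}\zeta_{k-1}+f_k\epsilon_k\\a^{(k)}\end{pmatrix},
\]
where $a^{(k)}$ collects the entries of $a$ with $\nu=k$ and is chosen at step $k$.

For $\lambda>1$, put $\Sigma_k^\lambda=\lambda I-\Gamma_k\Gamma_k^\ast$ and $V_k^\lambda=\zeta_k^\ast(\Sigma_k^\lambda)^{-1}\zeta_k$. Thus $V_N^\lambda=\|r\|^2/\lambda$. The \emph{rule of level $\lambda$} chooses $a^{(k)}$ to minimize $V_k^\lambda$, and is linear. The leading block of $\Sigma_k^\lambda$ is $\Sigma_{k-1}^\lambda+f_kf_k^\ast$. The Schur complement and Sherman--Morrison formulas give, under this rule,
\begin{equation}\label{eq:dp}
V_k^\lambda=V_{k-1}^\lambda+\epsilon_k^2-\omega_k(\epsilon_k-\mu_k)^2 ,
\end{equation}
where
\[
\mu_k=f_k^\ast(\Sigma_{k-1}^\lambda)^{-1}\zeta_{k-1},\qquad\omega_k=\frac1{1+f_k^\ast(\Sigma_{k-1}^\lambda)^{-1}f_k}\ge\frac{1}{1+\|f_k\|^2/(\lambda-1)} .
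\]
The number $\mu_k$ is known before step $k$. So the conditional mean of the increment in \eqref{eq:dp} is at most
\begin{equation}\label{eq:drift}
1-\omega_k\le\min\{1,\|f_k\|^2/(\lambda-1)\}.
\end{equation}

\emph{Step 2: the controller.} Put $\lambda_j=1+2^j\eta$, $M=\lfloor\log_2\eta^{-1/2}\rfloor$ and $b=\lceil C_1m\eta^{-1/2}\log(1/\eta)\rceil$, with $C_1$ a large absolute constant. The \emph{nominal} controller uses level $\lambda_{j(k)}$ at step $k$, where $j(k)=\min\{\lfloor(k-1)/b\rfloor,M\}$. Raising the level lowers $V$. Hence, along the nominal trajectory,
\begin{equation}\label{eq:nominal}
V_k^{\lambda_{j(k)}}\le\|\Pi_ke\|^2-S_k,\qquad S_k=\sum_{i\le k}\omega_i(\epsilon_i-\mu_i)^2 .
\end{equation}
By \eqref{eq:drift}, the nominal value of $\E\|r\|^2$ is at most
\[
2\Big(Mb+\frac{m}{2^M\eta}\Big)\le Cm\eta^{-1/2}\log^2(1/\eta).
\]

Let $\sigma$ be the first step at which the nominal choice would give $V_k^{\lambda_0}>\|\Pi_ke\|^2$. By \eqref{eq:nominal}, $\sigma>b$. The actual controller is nominal before step $\sigma$, and uses level $\lambda_0$ from step $\sigma$ on. By \eqref{eq:dp}, it has $V_k^{\lambda_0}\le\|\Pi_ke\|^2$ for all $k$. At $k=N$, this is the required worst-case bound.

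After a switch at step $k$, the conditional mean of $\|r\|^2$ is at most $2(\|\Pi_ke\|^2+m/\eta)$, by \eqref{eq:drift}. By Cauchy--Schwarz, switching adds at most
\begin{equation}\label{eq:switch}
C\sum_{k>b}(k+m/\eta)\,\Prob(\sigma=k)^{1/2}
\end{equation}
to the nominal cost.

\emph{Step 3: switching is rare.} Fix $k>b$, let $j=j(k)$, and consider the nominal trajectory. For $0\le x\le1$ we have $(\lambda_0-x)^{-1}\le1+x/\eta$, and therefore
\[
(\lambda_0-x)^{-1}\le(\lambda_j-x)^{-1}(1+2^j\eta+2^jx).
\]
Apply this to $\Gamma_k\Gamma_k^\ast$ and use \eqref{eq:nominal}. The event $\sigma=k$ implies
\begin{equation}\label{eq:violate}
2^{-j}S_k<\eta\|\Pi_ke\|^2+\|Ye\|^2,\qquad Ye:=\Gamma_k^\ast(\Sigma_k^{\lambda_j})^{-1/2}\zeta_k .
\end{equation}
By \eqref{eq:nominal}, the linear map $e\mapsto(\Sigma_k^{\lambda_j})^{-1/2}\zeta_k$ is a contraction. Hence $\|Y\|\le1$ and $\|Y\|_2^2\le m$.

Let $n_k=\max\{b,k-Mb\}$, so that $n_k\le k\le(M+1)n_k$. The last $n_k$ steps $i\le k$ have $j(i)\ge j-1$. At least half of them have $\|f_i\|^2\le2m/n_k\le2\sqrt\eta$. Since $2^j\sqrt\eta\le1$, these steps have $\omega_i\ge2^j\sqrt\eta/5$.

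The conditional mean of $e^{-(\epsilon_i-\mu_i)^2}$ is at most $3^{-1/2}$. By Markov's inequality, the sum of $(\epsilon_i-\mu_i)^2$ over these steps is at least $n_k/5$, except with probability $e^{n_k/5}3^{-n_k/4}\le e^{-cn_k}$. Outside this event, the left side of \eqref{eq:violate} is at least $n_k\sqrt\eta/25$.

For small $\eta$ and large $C_1$, both $4\eta k$ and $4m$ are at most $n_k\sqrt\eta/50$. By \eqref{eq:g1}, each term on the right of \eqref{eq:violate} is then at most $n_k\sqrt\eta/50$, except with probability $e^{-cn_k\sqrt\eta}$. Thus
\[
\Prob(\sigma=k)\le3e^{-cn_k\sqrt\eta},
\]
with $c$ independent of $C_1$. Each value of $n_k$ is at least $b$ and occurs at most $Mb$ times. So \eqref{eq:switch} is at most $(C_1m/\eta)^C\eta^{cC_1m}$, with $c,C$ independent of $C_1$. For $C_1$ large, this is bounded by an absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
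\emph{Upper bound for $\kappa\le2$.} Normalize $\rho=1$. In (F), the LQG controller has $R\le\|T_\cK\|^2\le J_2$, so $J_2\ge1$. Apply Lemma~\ref{lem:sqrt} to $\cD=(\cW_1\cA)_-$ with $m=2J_2$ and $\eta=\kappa-1$, and call its output $\tilde r$. Put $r=\cW_1^{-1}\tilde r$. Then $r-\cA e$ is causal, $R\le\kappa$ by Lemma~\ref{lem:crit}(b), and the excess cost is at most $\E\|r\|^2\le\E\|\tilde r\|^2$.

\emph{Upper bound for $\kappa\ge2$.} By Theorem~\ref{th:lin}, we may assume that $\kappa$ is large. Normalize $\rho=1$, and put $\cF=\cE_0$ and $m=J_2/\kappa^2$. By \eqref{eq:base},
\[
\|\cF\|\le\sqrt2,\qquad\|\cB^\ast\cF\|\le\sqrt2,\qquad\|\cF\|_2^2\le4J_2 .
\]
For $j\ge0$ with $2^j\le N$, let $\Omega_j$ project onto the block of coordinates $2^j\le k<2^{j+1}$, and put $q_j=2^j/m$. Fix a large absolute constant $q_\ast$, and assume $\kappa>q_\ast$. Define causal operators $\cX_j=\cX_j\Omega_j$ as follows.
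\begin{itemize}
\item If $q_j\le q_\ast$, let $\cX_j=0$.
\item If $q_\ast<q_j\le\kappa$, apply Lemma~\ref{lem:clip} to $\cF\Omega_j$ with $q=q_j$, and multiply the result by $\Omega_j$ on the right.
\item If $q_j>\kappa$, let $\cX_j=\cX\Omega_j$, where $\cX$ comes from Lemma~\ref{lem:clip} applied to $\cF$ with $q=\kappa$.
\end{itemize}
Then $\|\cX_j\|\le C\log q_j$ whenever $q_j>q_\ast$. There are $O(\log\kappa)$ blocks of the second kind, so $\bar\cX=\sum_j\cX_j$ has norm at most $C\log^2\kappa$. Since $\|\cF\Omega_j\|_2^2\le2^{j+1}=2mq_j$,
\begin{equation}\label{eq:linerr}
\|\cF_+-\bar\cX\|_2^2\le\sum_{q_j\le q_\ast}2mq_j+\sum_{q_j>q_\ast}\frac{2m}{q_j}+4m\le Cm .
\end{equation}

In each block with $q_j>q_\ast$, stop at the first index $k$ of the block for which
\[
\|\cB^\ast\cX_j\Pi_ke\|>\kappa q_j^{-1/8}\|\Pi_ke\| .
\]
Obtain $\hat e$ from $e$ by setting this coordinate and the rest of its block to zero. The map $e\mapsto\hat e$ is causal. The controller is
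\[
r=\cF e-\bar\cX\hat e .
\]
By construction, $\|\cB^\ast\cX_j\hat e\|\le\kappa q_j^{-1/8}\|e\|$. For $q_\ast$ large, these bounds sum to at most $\kappa\|e\|/4$. Also $\|r\|\le C\log^2\kappa\,\|e\|$. Lemma~\ref{lem:crit}(b) gives $R\le C\log^4\kappa+\sqrt2+\kappa/4\le\kappa$.

It remains to bound the cost of stopping. For $q_j>q_\ast$,
\[
\|\cB^\ast\cX_j\|_2\le\sqrt{J_2}\,\|\cX_j\|\le C\kappa\,2^{j/2}q_j^{-1/2}\log q_j .
\]
If $2^j<64$, this is at most $\kappa q_j^{-1/8}$ for $q_\ast$ large, and the block never stops. Otherwise, a stop implies
\[
\max_k\|\cB^\ast\cX_j\Pi_ke\|>\kappa q_j^{-1/8}\|\Pi_{2^j}e\| .
\]
Apply Markov's inequality to the sixteenth power of the ratio of the two sides. Cauchy--Schwarz, \eqref{eq:g1} and \eqref{eq:g2} bound the probability of a stop by $C(q_j^{-3/8}\log q_j)^{16}\le Cq_j^{-4}$. By Cauchy--Schwarz again,
\[
\E\|\cX_j(e-\hat e)\|^2\le C\|\cX_j\|^2\,2^jq_j^{-2}\le Cm\,q_j^{-1}\log^2q_j .
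\]
The square roots of these bounds sum to at most $C\sqrt m$. Since $a=(\cF_+-\bar\cX)e+\bar\cX(e-\hat e)$, Minkowski's inequality and \eqref{eq:linerr} give $\E\|a\|^2\le Cm=CJ_2/\kappa^2$.

\emph{Lower bound for $\kappa\ge2$.} Realize Example~\ref{ex:hidden} with $\beta=6\kappa$ and $\rho\le3$. If $R\le\kappa\rho$, then $\|\cN^\ast r\|\le\beta\|e\|/2$. We have $\cN^\ast r=\beta(e+\theta a_0+a_1(e))$, where $a_0$ is a constant. Multiplying by $e$ and taking expectations gives $1+\E[e\,a_1]\le1/2$. Hence, for every $\theta\ge1$,
\begin{equation}\label{eq:quarter}
\bar J-J_2\ge\E a_1^2\ge1/4 .
\end{equation}
For $\theta=1$ we have $J_2\le4+4\beta^2$, so $\pall(\kappa)\ge c/\kappa^2$.

\emph{Lower bound for $\kappa\le2$.} By monotonicity, we may assume that $\eta=2(\kappa-1)$ is small. Use Example~\ref{ex:chain} with $N=\lceil\eta^{-1/2}\rceil$ and $h=64N\eta$. The derivation of \eqref{eq:forced} did not use linearity, so $\E o_i^2\le4N\eta/h=1/16$. The excess cost is again at least $N/16$, while $J_2\le4(1+Nh)\le C$.
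\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clair}]
Let $\delta=\sqrt\kappa$ be large.

\emph{Upper bound.} Normalize $\rho=1$. Setting $e=0$ or $\xi=0$ in \eqref{eq:nf} shows that $\|\cB\|\le1$ and that $\cA$ has a completion of norm at most one. For the zero reference, also $\|\cC\|\le1$. For both references, it therefore suffices to ensure $\|r\|\le(\delta-2)\|e\|$.

Lemma~\ref{lem:klw} gives a completion $\cF$ of $\cA$ with $\|\cF\|\le1+1/\delta$ and $\|\cF\|_2^2\le2\delta J_2$. Put $\lambda=\delta-4$. Let $\sigma$ be the first $k$ with $\|\cF_+\Pi_ke\|>\lambda\|\Pi_ke\|$, and let $\sigma=N+1$ if there is none. Define
\[
r=\cF e-\cF_+\Pi_{\sigma-1}e .
\]
This controller is causal and agrees with the LQG controller before step $\sigma$. It satisfies $\|r\|\le(2+\lambda)\|e\|$, as required. By Cauchy--Schwarz and \eqref{eq:g1}, its excess cost is
\begin{equation}\label{eq:excess}
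\E\|\cF_+(e-\Pi_{\sigma-1}e)\|^2\le C\|\cF\|_2^2\,\Prob(\sigma\le N)^{1/2}.
\end{equation}

Let $k_0=e^{\pi(\delta-7)}$. For $k\le k_0$, Lemma~\ref{lem:trunc} gives $\|\cF_+\Pi_k\|\le(1+1/\delta)(\delta-5)\le\lambda$. So no switch occurs at these steps. For $k>k_0$, we have
\[
\|\cF_+\Pi_k\|\le\lambda(1+\log(k/k_0)),\qquad\|\cF_+\Pi_k\|_2\le2\sqrt k .
\]
A switch at step $k$ requires $\|\Pi_ke\|\le\sqrt k/2$ or $\|\cF_+\Pi_ke\|>\lambda\sqrt k/2$. By \eqref{eq:g1} and \eqref{eq:g2}, its probability is at most
\[
e^{-ck}+\exp\Big(-\frac{ck}{(1+\log(k/k_0))^2}\Big)\le2e^{-c\sqrt{kk_0}} .
\]
Summing over $k>k_0$ gives $\Prob(\sigma\le N)\le Ce^{-ck_0}$. By \eqref{eq:excess}, the relative excess cost is at most $C\delta e^{-ck_0}$, which proves the upper bound.

\emph{Lower bound.} Take $\Phi=\Psi$ from Example~\ref{ex:peak}, with $\cN=0$ and $N=\lceil e^{\pi(\delta+4)+2}\rceil$. Then $\|\cA\|\ge\Lambda\ge\delta+4$, and $\|\cA\|\le C\delta$ by Lemma~\ref{lem:trunc}. Lemma~\ref{lem:real} gives a plant with $J_2\le4N$ on which $R\le\kappa\rho$ implies $\|r\|\le(\delta+1)\|e\|$.

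Let $\phi$ be a unit vector with $\|\cA\phi\|=\|\cA\|$. On the ball $\|e-\sqrt N\phi\|\le\sqrt N/\|\cA\|$, we have
\[
\|\cA e\|\ge(\delta+3)\sqrt N,\qquad\|r\|\le(\delta+2)\sqrt N ,
\]
and hence $\|a(e)\|^2\ge N$. This ball contains a cube of side $2/\|\cA\|$, on which the Gaussian density is at least $(2\pi)^{-N/2}e^{-2N}$. Its probability is therefore at least $\exp(-CN\log\delta)$, which proves the lower bound.

On the same plant, a linear controller with $R\le\kappa\rho$ has $\|\cE_+\|_2\ge\|\cA\|-\|\cE\|\ge3$. Its relative excess cost is thus at least $c/N$, which is only singly exponentially small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
(a) For the clairvoyant reference, a linear controller has $R=\|(\cB,\cE)\|^2$ and expected regret $\|\cB\|_2^2+\|\cE\|_2^2$. The optimal expected regret is $\|\cB\|_2^2+\|\cA\|_2^2$. Lemma~\ref{lem:klw} gives a completion with $\|\cE\|^2\le2\rho$ and $\|\cE\|_2^2\le2\|\cA\|_2^2$. Since $\|\cB\|^2\le\rho$, both claims follow.

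(b) Realize Example~\ref{ex:hidden} with $\beta=6\kappa$, $\theta^2>4\kappa$ and $\rho\le3$. The optimal expected regret is $\|\cA\|_2^2=\theta^{-2}$. Suppose $R\le\kappa\rho$. In (F), the argument for \eqref{eq:quarter} applies for every $\kappa>1$.

In (I), write $\cE_+=(X_0,X_1)^\top$. The function $\cN^\ast\cE=\beta(1+\theta z^{-1}X_0+X_1)$ has modulus at most $\beta/2$. Its constant coefficient gives $|1+X_1(\infty)|\le1/2$, so again $\|\cE_+\|_2^2\ge1/4$. In both regimes, the expected regret is at least $1/4>\kappa\theta^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Let $\cA=\Phi_-$. For $g\ge1$, put $\sigma=(1+g^2)^{-1/2}$ and $\chi=g\sigma$. Ignoring delays for the moment, let $w=(w',w'')$ and
\[
y=gw'+v,\qquad s=gu+\chi^{-2}\cA w'+\chi^{-1}\cN w'' .
\]
The variables $e=\sigma y$ and $\xi=(\sigma w'-\chi v,\,w'')$ are a unitary image of $d$. With $\cB=(g^{-1}\cA,\cN)$, we have $s=gu+\chi^{-1}(\cB\xi+\cA e)$, and hence
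\[
J=g^{-2}\|\cB\xi+\cA e\|^2+\|\cB\xi+\cA e+u/\sigma\|^2 .
\]
This is \eqref{eq:nf} with $a=u/\sigma$. Lemma~\ref{lem:crit}(a) gives the bound on $J_2$, and Lemma~\ref{lem:crit}(b) gives the consequences of $R\le t$. The controller $r=\Phi e$ has $R\le\|\Phi\|^2+\|\cA\|\|\Phi\|/g$, which gives the bound on $\rho$ for large $g$.

If $\cN=0$, then $\cB$ and $\cC$ tend to zero as $g\to\infty$, so the bound on $\rho$ also holds for the other two references. For them, $R\le t$ implies $\|r\|^2\le t\|e\|^2$ by taking $\xi=0$.

It remains to make the plant strictly causal. In (F), let each component of $w'$ enter one step before the measurement that sees it, and let $w''$ enter at the start. Store all inputs in the state, and emit the whole vector $s$ after the last input. In (I), choose a stable causal scalar all-pass $\Theta$ such that $\Theta\cA$ and $\Theta\cN$ are stable and causal. Take a stable realization of
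\[
P_{11}=z^{-2}\Theta\,(\chi^{-2}\cA,\chi^{-1}\cN),\qquad P_{12}=gz^{-1}\Theta I,\qquad P_{21}=z^{-1}(gI,0),\qquad P_{22}=0 .
\]
Neither construction changes the cost or the information available to the controller.
\end{proof}

\end{document}
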